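# The Price of Undetectable Changepoints in Piecewise i.i.d. Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study piecewise i.i.d. bandits in which all $K$ arms change at the same times and by comparable amounts. Mukherjee and Maillard (2019) proposed to handle global changes without forced exploration. They assumed that two undetectable changepoints never follow one another, and suggested that this assumption is needed. We find the optimal regret without forced exploration, up to logarithmic factors, for every bound on the number of consecutive undetectable changepoints. With $G$ changepoints and horizon $T$, isolated ones leave the rate at $\sqrt{KGT}$. Two in a row add $T/\sqrt L$, where $L$ is the minimum segment length. With no restriction, and with segments of length at least of order $T/G$, the added cost is $\min\{T,G^{5/4}\sqrt T\}$, which is linear once $G\ge T^{2/5}$. In this last case we also determine the whole trade-off between exploration and regret. For fixed $K$ and $G\le\sqrt T$, recovering the rate $\sqrt{GT}$ takes about $G^{3/7}$ times the exploration of UCB. The upper bounds use a detector that adds up squared evidence across changepoints.

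## 1. Introduction

In a piecewise i.i.d. bandit, a learner pulls one of $K$ arms at each of $T$ steps, and the reward distributions change at $G$ unknown times. An arm that looked poor may improve while it is not being pulled. Most algorithms therefore keep sampling every arm, and this forced exploration causes polynomial regret even when nothing changes.

Mukherjee and Maillard (2019) observed that global changes offer a way out. If every arm moves at every changepoint, the arm being played can warn the learner about the others. They allow some changes to be too small to detect, provided that such changepoints are isolated (their Assumption 3). In their Section 2.4 they suggest, without proof, that this condition is required in the absence of forced exploration. The later guarantee of Komiyama, Fouché and Honda (2024) for abrupt global changes requires every changepoint to be detectable.

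We determine how far this approach can be extended. Our contributions are the following.

**1. Problem setup:** We allow up to $m$ consecutive undetectable changepoints. We measure exploration by a budget $h$: on stationary instances with gap $\Delta$, the regret must be at most $hK/\Delta$. UCB has $h=O(\log T)$.

**2. Algorithmic:** QuadCPD restarts UCB using a quadratic detector. It has budget $O(\log T)$ and does not know $G$, $m$ or the spacing $L$. AuditCPD spends a larger budget on occasional re-tests of all arms.

**3. Regret bounds:** We prove a lower bound for every policy with budget $h$. Its new term holds even if all arms change by exactly the same absolute amount. The two algorithms match it as shown in Table 1.

**Table 1: Comparison of results.** Each $\tilde\Theta$ entry is optimal among all policies with that budget.

| Algorithm | Undetectable changepoints | Budget | Worst-case regret |
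|---|---|---|---|
| ImpCPD (Mukherjee and Maillard) | isolated | logarithmic | stated as $O(\sqrt{GT})$ for fixed $K$ and equal gaps |
| ADR-bandit (Komiyama et al.) | none | logarithmic | $\tilde O(\sqrt{KGT})$ |
| QuadCPD | isolated | logarithmic | $\tilde\Theta(\sqrt{KGT})$ |
| QuadCPD | two in a row | logarithmic | $\tilde\Theta(\sqrt{KGT}+T/\sqrt L)$ |
| QuadCPD | any, $L\asymp T/G$ | logarithmic | $\tilde\Theta(\sqrt{KGT}+\min\{T,G^{5/4}\sqrt T\})$ |
| AuditCPD | any, $L\asymp T/G$ | $h$ | $\tilde\Theta(\sqrt{KGT}+\min\{T/h,\ G^{5/4}\sqrt T/h^{7/4}\})$ |

Section 2 gives the model, Section 3 the algorithms and Section 4 the results. Sections 5 and 6 discuss related work and open questions. Full proofs are in the appendices.

## 2. Problem Setup

### 2.1 Preliminaries

Let $2\le K\le T$. Rewards lie in $[0,1]$ and are independent across time. An instance is fixed in advance. Its changepoints $t_1<\dots<t_G$, together with $t_0=1$ and $t_{G+1}=T+1$, define segments $[t_g,t_{g+1})$ of lengths $\ell_g$. On segment $g$, arm $i$ has a fixed distribution with mean $\mu_{i,g}$. Write
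$$\Delta^{opt}_{i,g}=\max_j\mu_{j,g}-\mu_{i,g},\qquad \Delta^{chg}_{i,g}=|\mu_{i,g}-\mu_{i,g-1}|,\qquad \Lambda=7\log T .$$

**Assumption 1 (Comparable global changes).** At every changepoint, $0<\max_i\Delta^{chg}_{i,g}\le\rho\min_i\Delta^{chg}_{i,g}$.

**Assumption 2 (Separated changepoints).** Every segment has length at least $L$, a positive integer.

**Definition 1.** Changepoint $g$ is *detectable* if
$$\min_i\Delta^{chg}_{i,g}>40\rho\sqrt{\Lambda/\min\{\ell_{g-1},\ell_g\}} .$$

**Assumption 3 (Consecutive undetectable changepoints).** At most $m$ consecutive changepoints are undetectable.

For $0\le m\le G$, let $\mathcal E(G,L,m)$ be the class of instances that have at most $G$ changepoints and satisfy Assumptions 1–3. We fix $\rho\ge2$. Positive constants $c,C,C_1,\dots$ depend only on $\rho$, and unnumbered ones may change from line to line. The notation $\tilde O,\tilde\Theta$ also hides powers of $\log T$.

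**Discussion 1.** These are quantitative counterparts of the three assumptions of Mukherjee and Maillard, whose isolation condition corresponds to $m=1$. The ratio $\rho$ is taken from Komiyama et al. Without a condition on sizes, a tiny perturbation would make any change global. The constant in Definition 1 does not affect the construction behind our new lower bound.

### 2.2 Regret Definition

If $I_t$ is the arm pulled at time $t$, the regret on an instance $\nu$ is
$$R_T(\nu)=\mathbb E\sum_{g\ge0}\ \sum_{t_g\le t<t_{g+1}}\Delta^{opt}_{I_t,g}.$$

**Definition 2.** A policy has *exploration budget* $h\ge1$ if $R_T(\nu)\le hK/\Delta$ for every stationary instance $\nu$ whose smallest positive gap is $\Delta$.

We read "no forced exploration" as $h\le\operatorname{polylog}T$. This includes every policy with the usual logarithmic gap-dependent guarantee, whatever its design. Let $R^*(h)$ be the infimum of $\sup_{\nu\in\mathcal E(G,L,m)}R_T(\nu)$ over policies with budget $h$. These policies may be randomized and may know all the parameters of the class.

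### 2.3 Problem Complexity

The *hidden drift* over $W$ steps is $V(W)=0$ if $m\le1$, and otherwise
$$V(W)=\min\Big\{1,\ \frac1{\sqrt L}\min\big\{m,\ m^{1/2}(W/L)^{1/4},\ (W/L)^{3/4}\big\}\Big\}.$$
It measures how far an unplayed arm can move while the played arm still looks stationary. Note that $V(\alpha W)\ge\alpha^{3/4}V(W)$ for $0<\alpha\le1$.

### 2.4 Repeating worst case

The following picture motivates $V$. The best arm moves by $\pm\varepsilon$, with a random sign, and returns $L$ steps later. At both changepoints, a poor arm moves *up* by $\varepsilon$. Both changes are global with equal magnitudes, yet the poor arm has gained $2\varepsilon$.

Now repeat this $k$ times in a row. Because the signs are random, the $\chi^2$ divergence from a constant mean is of order $k(L\varepsilon^2)^2$. The changes stay hidden for $\varepsilon\asymp k^{-1/4}L^{-1/2}$, and the poor arm gains order $k^{3/4}/\sqrt L$. With $k\asymp G$ and $L\asymp T/G$, missing this gain for order $T$ steps costs $G^{5/4}\sqrt T$.

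## 3. Algorithms

QuadCPD proceeds in *runs*. In a run that starts at time $\tau$, step $t$ has *age* $t-\tau+1$. One third of the steps are *index pulls*, made by a UCB rule. Let $N_i$ and $\hat\mu_i$ be the number and average reward of the index pulls of arm $i$ in the current run. The other steps go to heavily played arms, called *sensors*. Ties are broken by smallest arm number.

> **Algorithm 1: QuadCPD.** Input: $K,T,\rho$. At age $a$:
>
> 1. If $a=2^k$, name an arm with the largest $N_i$ as sensor $k$. It is on duty at ages $[2^k,2^{k+2})$.
> 2. If $a\equiv1\pmod 3$, pull an arm maximizing $\hat\mu_i+w(N_i)$, where $w(N)=401\rho^2\sqrt{\Lambda/N}$. An arm with $N_i=0$ has infinite index.
> 3. If $a\equiv2\pmod3$, pull the even-numbered sensor on duty. If $a\equiv0\pmod3$, pull the odd-numbered one.
> 4. Call Algorithm 2. If it raises an alarm, start a new run at the next step.

A *window of scale* $s\ge1$ is an interval of ages $[x,x+15s)$, where $x\ge15s$ and $s$ are integers. Sensor $\lfloor\log_2x\rfloor$ is on duty throughout it. Split the window into five consecutive blocks of length $3s$. Each block contains $s$ scheduled pulls of that sensor. Let $Y_1,\dots,Y_5$ be their average rewards, and set
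$$U=\sqrt{2s}\,(Y_4-Y_2),\qquad U'=\sqrt{2s}\,(Y_5-Y_1),\qquad Z=UU'.$$
A *chain* is a sequence of $n\ge1$ adjacent windows of the same scale.

> **Algorithm 2: Quadratic detector.** Let $b=21\rho^2\Lambda$. Raise an alarm if some chain of $n$ windows ending at the current age has $\sum Z>b\sqrt n$.

The case $n=1$ plays the role of a scan statistic. Longer chains collect evidence from changes that are individually too small to see.

The next algorithm takes a parameter $W\in[L,T]$ and assumes $L\ge12K$. For smaller $L$, we define it to be QuadCPD. Put $v(n)=\sqrt{\Lambda/(2n)}$ and $\bar n=\lfloor L/(12K)\rfloor$.

> **Algorithm 3: AuditCPD.** Input: $K,T,\rho,L,W$.
>
> 1. **Calibrate.** For $n=1,\dots,\bar n$, pull each surviving arm once. Then remove every arm whose average is more than $6v(n)$ below the largest surviving average. Record the final count $n_i$ and average $\bar\mu_i$ of every arm.
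> 2. **Monitor.** Start one run of QuadCPD on the survivors. Divide its ages into *frames* of length $F=6K\bar n$.
> 3. **Audit.** Select each complete frame independently with probability $\min\{1,\Lambda L/W\}$. In a selected frame, use ages $\equiv4\pmod6$ to pull each of the $K$ arms $n_i$ times. These pulls replace index pulls and do not update the index. At the end of the frame, raise an alarm if some arm's audit average differs from $\bar\mu_i$ by more than $2v(n_i)$.
> 4. **Switch.** After the first alarm of either kind, play Exp3.S (Auer et al., 2002), tuned for $\lfloor T/L\rfloor$ segments.

## 4. Main Results

The first result says what the absence of an alarm certifies about all arms, including those that are no longer pulled.

**Lemma 1 (Control of hidden drift).** On any instance in $\mathcal E(G,L,m)$, with probability at least $1-1/T$, every run of QuadCPD has the following properties.

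(a) It raises no alarm while all its steps lie in one segment.

(b) Suppose it reaches age $a$, and this is its $u$-th step in the current segment. For every arm and every $y\le a$, the arm's means at ages $y$ and $a$ differ by at most
$$200\rho^2\sqrt{\Lambda/y}+C_1\sqrt\Lambda\,\big(V(T)+u^{-1/2}\big).$$

**Proof (Outline).** Single windows bound each change, and chains bound the sum of their squares. The first and last changes of the run account for the terms in $y$ and $u$. See Appendices A and B.

**Theorem 1 (Gap-dependent bound of QuadCPD).** Let $\nu\in\mathcal E(G,L,m)$. For any positive numbers $\lambda_g\ge8C_1\sqrt\Lambda\,V(T)$,
$$R_T(\nu)\le1+\sum_{g\ge0}\Bigg[\sum_{i=1}^K\frac{C\Lambda}{\max\{\Delta^{opt}_{i,g},\lambda_g\}}+\ell_g\max_{i:\,\Delta^{opt}_{i,g}<\lambda_g}\Delta^{opt}_{i,g}\Bigg].$$
In particular, QuadCPD has budget $C\Lambda$, and
$$R_T(\nu)\le C\sqrt\Lambda\,\Big(\sqrt{K(G+1)T}+T\,V(T)\Big).$$

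**Proof (Outline).** The enlarged confidence radius absorbs the term in $y$ in Lemma 1. A poor arm can be a sensor only while the run is young. See Appendix C.

**Discussion 2.** If $m\le1$, then $V=0$, and $\lambda_g$ can be the smallest positive gap of segment $g$. When each segment has a unique best arm, this gives
$$R_T(\nu)\le C\sum_g\sum_{i:\,\Delta^{opt}_{i,g}>0}\frac{\log T}{\Delta^{opt}_{i,g}}.$$
This is the usual bound for UCB restarted by an oracle at the true changepoints. So, for comparable changes, the separate terms for detection delay and undetectable gaps in Theorem 1 of Mukherjee and Maillard can be removed.

**Theorem 2 (Bound of AuditCPD).** AuditCPD has budget $C\Lambda^2T/W$. On every instance satisfying Assumptions 1 and 2,
$$R_T(\nu)\le C\sqrt\Lambda\,\Big(T\sqrt{K/L}+\min\{W,\ W^{7/4}L^{-5/4}\}\Big).$$

**Proof (Outline).** Before an alarm, the means are far from their initial values for only $O(W)$ steps. The quadratic detector limits how far they can move in that time. See Appendix D.

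**Theorem 3 (Lower bound).**

(a) Let $2\le m\le G$, and let $W$ be an integer with $4L\le W\le T$. There is a number $\Delta\ge cV(W)$ with the following property. Let $\nu_0$ be the stationary Bernoulli instance with means $(\frac12,\frac12-\Delta,\dots,\frac12-\Delta)$. Every policy with
$$R_T(\nu_0)\le10^{-5}\,\frac{KT}{W\Delta}$$
has $R_T(\nu)\ge W\Delta/8$ on some Bernoulli instance $\nu\in\mathcal E(G,L,m)$ in which all the $\Delta^{chg}_{i,g}$ are equal.

(b) Suppose that
$$G\ge1\quad\text{and}\quad T/(G+1)\ge\max\{L,K,C\Lambda\}.\tag{1}$$
Then, for every $m\le G$ and $h\ge1$,
$$R^*(h)\ge c\Big(\sqrt{KGT}+\frac Th\,V\big(T/h\big)\Big).$$

**Proof (Outline).** Some arm is rarely pulled during some interval of length $W$. We place the construction of Section 2.4 there. A second-moment bound hides the movement shared by all arms, and a stopped change of measure hides the rise of the neglected arm. See Appendix E.

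**Corollary 1 (Optimal gap-independent regret).** Assume (1).

(a) If $C\Lambda\le h\le\operatorname{polylog}T$, then
$$R^*(h)=\tilde\Theta\big(\sqrt{KGT}+T\,V(T)\big).$$
QuadCPD attains this rate for all $G,L,m$ simultaneously.

(b) If $m=G\ge2$ and $L=\lfloor T/(G+1)\rfloor$, then for every $h\ge C\Lambda^2$,
$$R^*(h)=\tilde\Theta\Big(\sqrt{KGT}+\min\Big\{\frac Th,\ \frac{G^{5/4}\sqrt T}{h^{7/4}}\Big\}\Big).$$

**Proof.** See Appendix F.

**Discussion 3.** Fix $K$ and ignore logarithms.

- *Isolation cannot be weakened in general.* Without forced exploration, the optimal rate is $\sqrt{GT}$ for $m=1$ and $\sqrt{GT}+T/\sqrt L$ for $m=2$. For $G=2$ and $L\asymp\sqrt T$, it jumps from $T^{1/2}$ to $T^{3/4}$.
- *Wide spacing does not replace isolation.* For $L\asymp T/G$ and $m=G$, the rate is $\min\{T,G^{5/4}\sqrt T\}$. At $G=T^{2/5}$ it is linear, although forced exploration achieves $T^{7/10}$.
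- *The exploration needed can be independent of the horizon.* In the same class, the least budget compatible with regret $\sqrt{GT}$ is $\min\{G^{3/7},\sqrt{T/G}\}$.

## 5. Related Works

For arbitrary changes, Exp3.S (Auer et al., 2002) and AdSwitch (Auer et al., 2019) have regret $\tilde O(\sqrt{KGT})$. The detection-based methods of Cao et al. (2019), Besson et al. (2022) and Huang et al. (2025) use forced exploration and detectability conditions. The lower bounds of Huang et al. hold even when the changepoints are known, and are of order at most $\sqrt{KGT}$.

Garivier and Moulines (2011) showed that regret $R$ on a stationary instance forces regret of order $T/R$ on some changing instance. Zhang (2026) determines such a trade-off sharply for a deterministic family. In both works, one arm improves while the best arm stays fixed, which Assumption 1 forbids. We borrow from Garivier and Moulines the choice of a rarely sampled interval.

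The closest works are Mukherjee and Maillard (2019) and Komiyama et al. (2024), discussed above. Our sensors adapt the monitoring arms of Komiyama et al. Calibration is successive elimination (Even-Dar et al., 2006), and random re-testing is in the spirit of AdSwitch.

Quadratic tests, and second-moment lower bounds with random signs and locations, are classical in signal detection (Baraud, 2002; Ingster and Suslina, 2003). Kou and Walther (2022) give detection boundaries for many weak blocks. Our contribution is to turn such hidden oscillations into a one-way drift of an unplayed arm, and to show that this determines the optimal regret. To our knowledge, Theorem 3 is the first lower bound exceeding $\sqrt{KGT}$ for separated, comparable global changes.

## 6. Conclusions and Future Works

Under comparable global changes, logarithmic stationary regret is compatible with the minimax rate when undetectable changepoints are isolated. Otherwise it costs an additional $\tilde\Theta(T\,V(T))$. We have not optimized constants or running time, and our algorithms know $T$ and $\rho$. The exact logarithmic factors remain open. So does a matching upper bound for polynomially large $h$ outside the setting of Corollary 1(b).

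## Appendix A. The Good Event

**Step 1 (Virtual runs).** Draw all rewards in advance. For each $\tau\le T$, consider the run that starts at $\tau$ and ignores alarms. Every actual run is an initial part of one of these $T$ virtual runs.

**Step 2 (One window).** Condition on the history before a window. This fixes its sensor. Write $U=\theta+\xi$ and $U'=\theta'+\xi'$, where $\theta,\theta'$ are the conditional means. The variables $\xi,\xi'$ are independent, and they are 1-sub-Gaussian by Hoeffding's lemma.

We have $Z-\theta\theta'=\theta'\xi+(\theta+\xi)\xi'$. Integrate over $\xi'$ and then apply Cauchy–Schwarz. For $|\eta|\le1/3$,
$$\mathbb E e^{\eta(Z-\theta\theta')}\le e^{\eta^2\theta^2}\,\mathbb E e^{\eta\theta'\xi+\eta^2\xi^2}\le e^{\eta^2(\theta^2+\theta'^2)}(1-4\eta^2)^{-1/4}\le e^{\eta^2(\theta^2+\theta'^2+2)}.$$
Here we used the sub-Gaussian bound $\mathbb Ee^{z\xi^2}\le(1-2z)^{-1/2}$ for $0\le z<1/2$.

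**Step 3 (One chain).** Fix a chain of $n$ windows and take $\eta=\pm1/(20\rho^2\sqrt n)$. Step 2 gives an exponential supermartingale along the chain. Since $2|\eta|n+\Lambda/|\eta|\le b\sqrt n$, Markov's inequality shows that, with probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum(Z-\theta\theta')\Big|\le\frac1{20\rho^2}\sum(\theta^2+\theta'^2)+b\sqrt n.\tag{2}$$

**Step 4 (Index pulls).** Fix an arm and $N\ge1$. Apply the Azuma–Hoeffding inequality to its first $N$ index pulls. Except with probability $2e^{-\Lambda}$, if these pulls occur, then
$$|\text{average reward}-\text{average of the means at those pulls}|\le\sqrt{\Lambda/(2N)}.\tag{3}$$

**Step 5 (Union bound).** Let $\mathcal G$ be the event that (2) and (3) hold throughout all virtual runs. Each run has at most $T^3$ chains and $T^2$ pairs of an arm and a count. Hence $\mathbb P(\mathcal G^c)\le4T^4e^{-\Lambda}\le1/T$.

## Appendix B. Proof of Control of Hidden Drift (Lemma 1)

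We work on $\mathcal G$. Within one segment, $\theta=\theta'=0$ for every window, so (2) proves (a).

For (b), let $2\le c_1<\dots<c_q\le a$ be the ages of the changepoints met by the run. Set $c_0=1$ and $c_{q+1}=a+1$. *Piece* $j$ is $[c_j,c_{j+1})$, and its length is $p_j$, so $p_q=u$. Pieces $1,\dots,q-1$ are complete segments. Call $c_2,\dots,c_{q-1}$ *interior*. Let $d_j$ be the smallest change of any arm at $c_j$. No arm changes there by more than $\rho d_j$.

There was no alarm before age $a$. By (2), every chain ending before age $a$ satisfies
$$\sum\theta\theta'\le\frac1{20\rho^2}\sum(\theta^2+\theta'^2)+2b\sqrt n.\tag{4}$$

**Step 1 (A single change).** We claim that
$$d_j\le40\rho\sqrt{\Lambda/p},\qquad p=\min\{p_{j-1},p_j\}.\tag{5}$$
This is trivial for $p<24$. Otherwise let $s=\lfloor p/24\rfloor\ge p/48$, and take the window starting at $c_j-6s\ge15s$. It ends before age $a$. Its first two blocks lie in piece $j-1$, and the others lie in piece $j$. Thus $\theta=\theta'$ and $\theta^2\ge2sd_j^2$.

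By (4), $\theta^2\le20b/9$. Therefore $d_j^2\le1120\rho^2\Lambda/p$, proving (5). In particular, every interior changepoint is undetectable, so there are at most $m$ of them.

**Step 2 (Many changes).** Suppose $L\ge24$. Let $J$ be an interval of at most $W'$ ages, where $W'\ge L$. We claim that
$$Q:=\sum_{\text{interior }c_j\in J}d_j^2\le\frac{C\Lambda}{L}\sqrt{W'/L}.\tag{6}$$
Assume $Q>0$, and let $s=\lfloor L/24\rfloor\ge L/48$. Each $c_j$ in the sum lies in the middle block of exactly one window of scale $s$ whose start is a multiple of $3s$. This window is contained in $(c_j-9s,c_j+9s)$. Both adjacent pieces have length at least $L$, so the window starts at age at least $15s$ and ends before age $a$.

The starts fall into five residue classes modulo $15s$. Choose a class whose changepoints contribute at least $Q/5$, and take the chain from its first chosen window to its last. It has
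$$n\le\frac{W'+18s}{15s}\le\frac{7W'}L$$
windows, and every changepoint in it is counted in $Q$.

Each window contains at most one changepoint. The sensor's mean is therefore monotone on it, and $\theta\theta'\ge0$. It follows that
$$\sum\theta\theta'\ge2sQ/5,\qquad \sum(\theta^2+\theta'^2)\le4s\rho^2Q.$$
Now (4) gives $Q\le10b\sqrt n/s$, which proves (6).

**Step 3 (The case $m\ge2$).** We must bound $\rho\sum_{c_j>y}d_j$. Since $V(T)\ge L^{-1/2}$ and means lie in $[0,1]$, part (b) is trivial if $L<24$ or $V(T)=1$.

Otherwise there are $q'\le\min\{m,T/L\}$ interior changepoints. By (5), and by (6) with Cauchy–Schwarz, their $d_j$ sum to at most
$$C\sqrt{\Lambda/L}\,\min\{q',\sqrt{q'}\,(T/L)^{1/4}\}\le C\sqrt\Lambda\,V(T).$$
If $c_1>y$, then $p_0\ge y$. So, by (5), the first and last changepoints contribute at most $40\rho\sqrt\Lambda\,(y^{-1/2}+u^{-1/2}+2L^{-1/2})$ to the sum. Multiplying by $\rho$ proves (b).

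**Step 4 (The case $m\le1$).** Now $q\le3$. We show that every piece $j$ with $c_{j+1}>y$ has
$$p_j\ge\tfrac12\min\{y,u\}.\tag{7}$$
This is immediate for $j=0$ and $j=q$. Any other piece is a complete segment, and at least one of its two ends is detectable.

- Suppose $c_j$ is detectable. Comparing (5) with Definition 1 shows that piece $j-1$ is incomplete and $p_{j-1}<p_j$. Hence $j=1$ and $p_1>(c_2-1)/2\ge y/2$.
- Suppose $c_{j+1}$ is detectable. The same comparison gives $j+1=q$ and $p_j>p_q=u$.

This proves (7). By (5),
$$\rho\sum_{c_j>y}d_j\le120\sqrt2\,\rho^2\sqrt{\Lambda/\min\{y,u\}}\le200\rho^2\sqrt\Lambda\,(y^{-1/2}+u^{-1/2}).\qquad\blacksquare$$

## Appendix C. Proof of Regret Bound of QuadCPD (Theorem 1)

The event $\mathcal G^c$ contributes at most 1 to the regret, so we work on $\mathcal G$.

**Step 1 (Cells).** A *cell* is a nonempty intersection of a run and a segment. By Lemma 1(a), each segment has at most two cells. Fix a cell in segment $g$, and write $\mu_i=\mu_{i,g}$, $\Delta_i=\Delta^{opt}_{i,g}$ and $\lambda=\lambda_g$. At its $u$-th step, put
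$$e_u=C_1\sqrt\Lambda\,\big(V(T)+u^{-1/2}\big).$$

**Step 2 (Index counts).** The $r$-th index pull of an arm has age at least $r$. Combine Lemma 1(b), (3) and $\sum_{r\le N}r^{-1/2}\le2\sqrt N$. For every $N$ reached so far in the run, the average of the first $N$ index rewards of arm $i$ is within $w(N)+e_u$ of $\mu_i$.

Suppose $N_i\ge2$ after the current step. At the latest index pull of $i$, its index was at least that of an arm that is optimal in segment $g$. Thus $\Delta_i\le2w(N_i-1)+2e_u$. Including the trivial case $N_i\le1$, we obtain
$$\Delta_i\ge4e_u\quad\Longrightarrow\quad N_i\le C_2\Lambda/\Delta_i^2.\tag{8}$$

**Step 3 (Pulls with a large gap).** For $z\in[\lambda,1]$, let $M(z)$ count the steps of the cell at which an arm with gap at least $z$ is pulled. Put
$$S(z)=\sum_i\max\{z,\Delta_i\}^{-2}\ge z^{-2}.$$
At most $64C_1^2\Lambda/z^2$ steps have $u<64C_1^2\Lambda/z^2$. At every other step, $4e_u\le z$. By (8), the index pulls among those other steps contribute at most $C_2\Lambda S(z)$ to $M(z)$.

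Suppose sensor $k$ is pulled at such a step, at age $a$, and has gap at least $z$. By (8), its count is at most $C_2\Lambda/z^2$. It had the largest count when it was named, and counts only increase. Using (8) also for the other arms, every arm $i$ had count at most $C_2\Lambda/\max\{z,\Delta_i\}^2$ at that time.

Those counts sum to at least $(2^k-1)/3$, and $a<2^{k+2}$. Hence $a\le C\Lambda S(z)$. Altogether, $M(z)\le C\Lambda S(z)$.

**Step 4 (Summation).** Pulls with gap at least $\lambda$, if there are any, cost
$$\lambda M(\lambda)+\int_\lambda^1M(z)\,dz\le C\Lambda\sum_i\frac{2}{\max\{\lambda,\Delta_i\}}.$$
Every other pull costs at most $\max_{i:\Delta_i<\lambda}\Delta_i$. Summing over cells proves the main bound.

A stationary instance satisfies Assumption 3 with $m=0$. Taking $\lambda_0$ to be its smallest positive gap gives budget $C\Lambda$. For the last claim, take
$$\lambda_g=\max\Big\{8C_1\sqrt\Lambda\,V(T),\ \sqrt{K(G+1)\Lambda/T}\Big\}.\qquad\blacksquare$$

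## Appendix D. Proof of Regret Bound of AuditCPD (Theorem 2)

If $L<12K$, the regret bound is trivial and Theorem 1 gives the budget. Assume $L\ge12K$. Then $L/4\le F\le L/2$ and $\gamma:=v(\bar n)\le C\sqrt{K\Lambda/L}$. Calibration takes at most $L/12$ steps, all in segment 0.

**Step 1 (Concentration).** By Hoeffding's inequality, with probability $1-O(1/T)$, every calibration average and every audit average taken within one segment is within $v(n)$ of its mean, where $n$ is its sample size.

Conditionally on the calibration and the selected frames, Appendix A applies to the monitoring run. Audits do not replace sensor pulls, so Lemma 1(a), (5) and (6) hold up to the first alarm. We work on these events. Their failure contributes $O(1)$ to the regret.

**Step 2 (Calibration).** Write $\Delta_i=\Delta^{opt}_{i,0}$. No optimal arm is removed. A removed arm has $\Delta_i>4v(n_i)$. An arm that survives round $n$ has $\Delta_i\le8v(n)$. Since $v(1)\ge1$, every arm satisfies
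$$\Delta_i\le12v(n_i).\tag{9}$$

**Step 3 (Budget).** Consider a stationary instance with smallest positive gap $\Delta$. There is no alarm. By (9), calibration and each audit cost at most $72K\Lambda/\Delta$. The expected number of audits is at most $4\Lambda T/W$.

The remaining pulls cost at most $CK\Lambda/\Delta$ by Appendix C. The only change there is that the counts in Step 3 sum to at least $(2^k-1)/6$. This proves the budget.

**Step 4 (Time spent far from the initial means).** Now consider a general instance. Call segment $g$, and its steps, *exposed* if $|\mu_{i,g}-\mu_{i,0}|>4v(n_i)$ for some $i$. Auditing a frame contained in an exposed segment raises an alarm.

Let $f=\lceil W/L\rceil$. If there are at least $f$ such frames, one of the first $f$ is selected, except with probability $e^{-\Lambda}$. Discarding this event, at most $f$ such frames are completed up to the first alarm.

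Every complete exposed segment contains a frame, so at most $f+1$ exposed segments are met. An interval containing exactly $r$ complete frames has length at most $(r+2)F$. Hence there are at most $(3f+2)F\le4W$ exposed steps up to the first alarm.

**Step 5 (Gaps before the alarm).** Let $\mu^*=\max_i\mu_{i,0}$. At an unexposed step, Step 2 shows that every mean is at most $\mu^*+4\gamma$. Arm $i$ has mean at least $\mu^*-16v(n_i)$. Its gap is therefore at most $20v(n_i)$.

An exposed step is at most $4W$ steps after an unexposed step of the run. At most $5W/L$ changepoints lie between them. Bound the interior ones by (6) and Cauchy–Schwarz. Bound the first and last changepoints of the run by (5), using $p_0\ge L/2$. The gap of arm $i$ is then at most
$$20v(n_i)+C\sqrt\Lambda\,\big(\min\{1,W^{3/4}L^{-5/4}\}+u^{-1/2}\big),$$
where $u$ is the position of the step in its segment.

**Step 6 (Summation).** Survivors have $v(n_i)=\gamma$, and $\sum_in_iv(n_i)\le K\bar n\gamma\le F\gamma$. So calibration and the terms $20v(n_i)$ contribute $O(T\gamma)$ in total. Also $\sum u^{-1/2}\le2\sum_g\sqrt{\ell_g}\le2T/\sqrt L$. The remaining term is paid at most $4W$ times.

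Exp3.S, tuned for $S$ segments and a horizon of at most $T$, has expected regret $O(\sqrt{KST\log(KT)})$ against every arm sequence with at most $S$ constant pieces (Auer et al., 2002, Corollary 8.3). The steps after the alarm therefore cost $O(T\sqrt{K\Lambda/L})$. $\blacksquare$

## Appendix E. Proof of Regret Lower Bound (Theorem 3)

**Step 1 (Parameters).** Set
$$n=\Big\lfloor\frac W{4L}\Big\rfloor,\qquad k=\min\{\lfloor m/2\rfloor,n\},\qquad r=\lfloor n/k\rfloor,$$
$$\varepsilon=\min\Big\{\frac1{4k},\ \frac{\min\{1,(r/k)^{1/4}\}}{8\sqrt L}\Big\},\qquad \Delta=\frac{k\varepsilon}2=\min\Big\{\frac18,\ \frac{\min\{k,k^{3/4}r^{1/4}\}}{16\sqrt L}\Big\}.$$
We have $n\ge W/(8L)$, $k\ge\min\{m/3,n\}$ and $r\ge n/(2k)$. Hence $\Delta\ge cV(W)$. Also $\Delta\ge1/(16\sqrt L)$.

**Step 2 (Rewards).** Take independent variables $B_t\sim\mathrm{Ber}(p_t)$ and $Y_{i,t}\sim\mathrm{Ber}(q_{i,t})$. A fair coin decides whether the reward of arm $i$ at time $t$ is $B_t$ or $Y_{i,t}$. The reward is thus Bernoulli with mean $(p_t+q_{i,t})/2$.

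The instance $\nu_0$ corresponds to $p_t=q_{1,t}=\frac12$ and $q_{i,t}=\frac12-2\Delta$ for $i\ge2$. Denote its law by $\mathbb P_0$.

**Step 3 (A neglected arm).** There are at least $T/(2W)$ disjoint intervals of length $W$, and at least $K/2$ suboptimal arms. So there are an interval $J$ and an arm $j\ne1$ whose number $N$ of pulls in $J$ satisfies
$$\mathbb E_0N\le\frac{4W R_T(\nu_0)}{KT\Delta}\le\frac{4\cdot10^{-5}}{\Delta^2}.$$
Let $n_0=4\cdot10^{-4}/\Delta^2$ and $E=\{N\le n_0\}$. Then $\mathbb P_0(E)\ge0.9$. By Step 1, $n_0\le L\le W/4$.

**Step 4 (Hiding the common movement).** Divide the first $2Lkr\le W/2$ steps of $J$ into $k$ groups, each consisting of $r$ slots of length $2L$. Independently in each group, choose a slot and a sign uniformly. On the last $L$ steps of that slot, set $p_t=\frac12\pm\varepsilon$ with the chosen sign. Elsewhere keep $p_t=\frac12$. Call these choices $\omega$. Let $\mathbb P_\omega$ be the resulting law, with all $q_{i,t}$ unchanged.

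Under $\mathrm{Ber}(\frac12)$, the likelihood ratios of $\mathrm{Ber}(\frac12+\alpha)$ and $\mathrm{Ber}(\frac12+\alpha')$ have expected product $1+4\alpha\alpha'$. Two independent choices in a group use the same slot with probability $1/r$.

Put $x=4L\varepsilon^2\le\frac1{16}\min\{1,\sqrt{r/k}\}$. The $\chi^2$ divergence of the mixture law of $(B_t)$ from its null law satisfies
$$1+\chi^2=\Big[1+\frac1r\Big(\frac{(1+4\varepsilon^2)^L+(1-4\varepsilon^2)^L}2-1\Big)\Big]^k\le e^{k(\cosh x-1)/r}\le e^{kx^2/r}\le e^{1/256}.$$
Their total variation distance is therefore below $0.1$. All other randomness is independent of $(B_t)$ and has the same law in both cases. So the average of $\mathbb P_\omega(E)$ is at least $0.8$. Fix an $\omega$ with $\mathbb P_\omega(E)\ge0.8$.

**Step 5 (Raising arm $j$).** Obtain $\nu$ from this instance by permanently increasing $q_{j,t}$ by $2\varepsilon$ whenever $p_t$ jumps down. This happens $k$ times, so $q_{j,t}$ rises from $\frac12-2\Delta$ to $\frac12+2\Delta$. All parameters stay in $[\frac14,\frac34]$.

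At every jump of $p_t$, the mean of arm $j$ rises by $\varepsilon/2$, and every other mean moves by $\pm\varepsilon/2$. There are $2k\le m\le G$ changepoints. Every segment, including the first and last, has length at least $L$. Thus $\nu\in\mathcal E(G,L,m)$, and all its changes have equal size.

**Step 6 (Hiding the rise).** Reveal $B_t$, the coin and $Y_{I_t,t}$ at each step. Stop at the end of $J$. Stop earlier if the policy selects its $(\lfloor n_0\rfloor+1)$-th pull of $j$ in $J$, before revealing the outcome of that step. The stopped history determines $E$.

The laws $\mathbb P_\omega$ and $\mathbb P_\nu$ of this history differ only through at most $n_0$ observations of $Y_{j,t}$. Each has Kullback–Leibler divergence at most $(4\Delta)^2/(3/16)\le86\Delta^2$. By the chain rule, the total is at most $86n_0\Delta^2<0.035$. Pinsker's inequality gives $\mathbb P_\nu(E)\ge0.8-0.14>\frac12$.

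After the slots, at least $W/2$ steps of $J$ remain. On these steps, arm $j$ beats every other arm by at least $\Delta$. Therefore
$$R_T(\nu)\ge\tfrac12\Delta\,(W/2-n_0)\ge W\Delta/8 .$$
This proves (a).

**Step 7 (The term $\sqrt{KGT}$).** We fit the standard construction of Auer et al. (2002) into our class. Let $\ell=\lfloor T/(G+1)\rfloor$ and $\beta=\frac18\sqrt{K/\ell}\le\frac18$. Use $G+1$ segments of length $\ell$, extending the last one to time $T$.

In each segment, choose a favoured arm uniformly and independently. Rewards in segment $g$ are $(B+\mathbf 1\{g\text{ odd}\})/2$. Here $B$ is $\mathrm{Ber}(\frac12+\beta)$ for the favoured arm and $\mathrm{Ber}(\frac12)$ for the others. All changes have size in $[\frac7{16},\frac9{16}]$. By (1), they are detectable and the instance lies in $\mathcal E(G,L,0)$.

Condition on the history before a segment, and compare with the law in which no arm is favoured. We have $\mathrm{kl}(\frac12,\frac12+\beta)\le4\beta^2$. By Pinsker's and Jensen's inequalities, the expected number of pulls of the favoured arm in the next $\ell$ steps is at most
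$$\ell/K+\ell\sqrt{2\beta^2\ell/K}\le3\ell/4 .$$
Each segment thus costs at least $\beta\ell/8=\sqrt{K\ell}/64$ on average. Hence $R^*(h)\ge c\sqrt{KGT}$.

**Step 8 (Combining the bounds).** For $m\le1$, Step 7 proves (b). For $m\ge2$, let $W=\lfloor10^{-5}T/h\rfloor$.

If $W\ge4L$, every policy with budget $h$ satisfies the hypothesis of (a). Therefore $R^*(h)\ge cWV(W)\ge c(T/h)V(T/h)$.

If $W<4L$, then $T/h\le CL$, and
$$(T/h)V(T/h)\le(T/h)^{7/4}L^{-5/4}\le C\sqrt T .$$
In both cases, combining with Step 7 proves (b). $\blacksquare$

## Appendix F. Proof of Corollary 1

For (a), combine Theorem 1 with Theorem 3(b), using $(T/h)V(T/h)\ge h^{-7/4}\,T\,V(T)$.

For (b), we have $T/L\asymp G=m$. Hence, for $W\le T$,
$$WV(W)\asymp\min\{W,\ W^{7/4}L^{-5/4}\}.$$
Substituting $W=T/h$ in Theorem 3(b) gives the lower bound.

For the upper bound, apply Theorem 2 with $W=\max\{L,C\Lambda^2T/h\}$. This is at most $T$ and gives budget at most $h$. If $W=L$, the second term in Theorem 2 is at most $\sqrt L$ and is absorbed by the first. Otherwise it matches the lower bound up to a power of $\Lambda$. $\blacksquare$
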